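# Equilibrium Programming in Hadamard and Admissible CAT(1) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The block-iterative convergence theorem of Combettes and Hirstoaga for countable systems of monotone equilibrium problems is extended from Hilbert spaces to all Hadamard spaces, and to complete CAT(1) spaces whose distances are less than $\pi/2$. Relaxations larger than 1 remain confined to Hilbert spaces. In general no convex cut can be inferred from a resolvent evaluation, so Haugazeau's projection step is generalized to a scheme that can be run with one explicit geodesic move per iteration.

The best approximation result is new in Hilbert spaces as well. For consistent systems, the proximal parameters may vanish like any nonincreasing sequence with $\sum\gamma_n^p=+\infty$, where $p=2$ or $p=4$ according to the implementation, and both conditions are sharp. If an arbitrarily sparse infinite set of iterates is stored, the same divergence condition, imposed on each bifunction separately, suffices for any activation order. In that case, upper semicontinuous bifunctions that are pseudomonotone and hypomonotone are also covered, for small enough proximal parameters.

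## 1 Introduction

Let $(X,d)$ be a complete metric space of one of the following types.

- **(H)** $X$ is CAT(0), i.e., a Hadamard space.
- **(S)** $X$ is CAT(1) and *admissible*: $d(x,y)<\pi/2$ for all $x$ and $y$.

Given a nonempty closed convex set $K\subset X$ and countably many bifunctions $F_i\colon K^2\to\mathbb R$, $i\in I$, we consider the system

$$\text{find } x\in S=\bigcap_{i\in I}S_{F_i},\quad\text{where}\quad S_F=\{z\in K\mid(\forall y\in K)\ F(z,y)\ge0\},\tag{1.1}$$

and the problem of finding the point of $S$ nearest to a given $a\in X$. Each $F_i$ satisfies the following condition, with a constant $\theta_i$. The point at fraction $t$ of the geodesic from $x$ to $y$ is written $(1-t)x\oplus ty$.

**Condition 1.1** There is $\theta\ge0$ such that, for all $x$ and $y$ in $K$:

(i) $F(x,x)=0$ and $F(x,y)+F(y,x)\le\theta\, d(x,y)^2$.

(ii) $F(x,\cdot)$ is convex and lower semicontinuous.

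(iii) $\varlimsup_{t\downarrow0}F((1-t)x\oplus ty,y)\le F(x,y)$.

(iv) If $\theta>0$, then $F(\cdot,y)$ is upper semicontinuous for the metric $d$, and $F(x,y)\ge0\Rightarrow F(y,x)\le0$.

We call $F$ *monotone* when $\theta=0$.

For monotone bifunctions on a Hilbert space, Combettes and Hirstoaga [7, Theorem 3.3] proved that a block-iterative resolvent method converges weakly to a point of $S$, and that its Haugazeau variant [2, 10] converges strongly to the projection of $a$ onto $S$. They assume that $S\neq\varnothing$, that each index is activated with bounded gaps, and that its proximal parameters stay away from zero.

In linear spaces, later work includes shrinking projection methods [22], versions for countable systems with parameters bounded away from zero [23], and random activation [18]. Vanishing parameters are treated in [4] for one operator, and in [21] for a viscosity method with one bifunction and fixed point constraints.

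In geodesic spaces, resolvents of bifunctions were constructed in [15, 16] under the convex hull finite property. Strong convergence has been obtained there in two ways.

- Projection methods such as [14] rely on the convexity of metric half-spaces, which holds only in special geometries.
- Halpern methods [13, 17, 20] use a prescribed anchoring sequence. For pseudomonotone bifunctions, [13] requires upper semicontinuity with respect to weak convergence, as does [12] in Hilbert spaces. Adaptive anchoring, for a single nonexpansive mapping, appears in [11, 19].

To our knowledge, no Haugazeau-type theorem was available in general Hadamard spaces. Our main result, Theorem 3.4, contains [7, Theorem 3.3] and holds in all spaces of type (H) or (S). Its best approximation part also weakens the other hypotheses of [7], in the ways listed in the abstract. The idea is to replace half-spaces containing $S$ by strongly convex functions that minorize the objective on $S$. This is akin to the quadratic averaging used in [8] for smooth minimization.

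Section 2 develops the tools and Section 3 proves the main theorem. Section 4 shows that convex cuts are unavailable in general and that the conditions on the parameters are sharp.

## 2 Notation and preliminary results

### 2.1 Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\inf\varnothing=+\infty$. The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Set

$$D(x,y)=\varphi(d(x,y)),\qquad \varphi(t)=\begin{cases}t^2/2&\text{in case (H)},\\-\ln\cos t&\text{in case (S)}.\end{cases}$$

Then $\varphi$ is a convex increasing bijection from $[0,+\infty[$, respectively $[0,\pi/2[$, onto $[0,+\infty[$. Moreover, $\varphi(t)\ge t^2/2$, and $\varphi'(t)/t\to1$ as $t\downarrow0$.

A set or sequence is *$D$-bounded* if $D(o,\cdot)$ is bounded on it for some $o\in X$. A minimizer of $\varlimsup d(\cdot,y_n)$ is an *asymptotic center* of $(y_n)$. A $D$-bounded sequence *$\Delta$-converges* to $x$ if $x$ is the asymptotic center of each of its subsequences. In a Hilbert space this is weak convergence.

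### 2.2 Strongly convex functions

The facts in this subsection are essentially standard [1, 9]. We prove them in a form that covers both geometries.

**Definition 2.1** The class $\mathcal Q$ consists of the lower semicontinuous functions $\Psi\colon X\to[0,+\infty]$, not identically $+\infty$, with the following property. If $\Psi(x)$ and $\Psi(y)$ are finite, $\ell=d(x,y)>0$, $t\in\,]0,1[$, and $x_t=(1-t)x\oplus ty$, then

$$\begin{cases}\Psi(x_t)\le(1-t)\Psi(x)+t\Psi(y)-t(1-t)\ell^2/2&\text{in case (H)},\\ e^{-\Psi(x_t)}\sin\ell\ge e^{-\Psi(x)}\sin((1-t)\ell)+e^{-\Psi(y)}\sin(t\ell)&\text{in case (S)}.\end{cases}\tag{2.1}$$

**Lemma 2.2**

(i) *Each $D(\cdot,u)$, $u\in X$, lies in $\mathcal Q$. The class is stable under finite maxima, convex combinations, addition of nonnegative constants, and addition of $\iota_C$ with $C$ closed and convex, provided the result is not identically $+\infty$.*

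(ii) *If $\Psi\in\mathcal Q$, then $\Psi(\frac12x\oplus\frac12y)\le\frac12(\Psi(x)+\Psi(y))-d(x,y)^2/8$. In particular, $D(\cdot,u)$ is convex.*

(iii) *Each $\Psi\in\mathcal Q$ has a unique minimizer $x$, and $\Psi(x)+D(y,x)\le\Psi(y)$ for all $y\in X$.*

*Proof.* (i): For $D(\cdot,u)$, (2.1) is the comparison inequality with the Euclidean plane or the unit sphere. The stability properties are immediate, except for convex combinations in case (S). These follow from Hölder's inequality in the form $\prod_j(A_j+B_j)^{\omega_j}\ge\prod_jA_j^{\omega_j}+\prod_jB_j^{\omega_j}$.

(ii): Take $t=1/2$ in (2.1), and use the arithmetic-geometric mean inequality in case (S). This gives $\Psi(x_{1/2})+\varphi(\ell/2)\le\frac12(\Psi(x)+\Psi(y))$.

(iii): By (ii), minimizing sequences are Cauchy, so a unique minimizer $x$ exists. Insert $\Psi(x_t)\ge\Psi(x)$ in (2.1), divide by $t$, and let $t\downarrow0$. □

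Applied to $D(\cdot,x)+\iota_C$, item (iii) shows that the projection onto a nonempty closed convex set $C$ exists and satisfies

$$(\forall y\in C)\quad D(y,P_Cx)+D(P_Cx,x)\le D(y,x).\tag{2.2}$$

**Lemma 2.3**

(i) *A family of closed convex sets with the finite intersection property has a common point if one of its members is $D$-bounded.*

(ii) *A $D$-bounded sequence $(y_n)$ has a unique asymptotic center. It lies in every closed convex set that contains $y_n$ for all large $n$. It is also the asymptotic center of every $(y_n')$ with $d(y_n,y_n')\to0$.*

*Proof.* (i): Let $D(o,\cdot)$ be bounded on the member $B$. For finite intersections $C'\subset C\subset B$, (2.2) gives
$$D(P_{C'}o,P_Co)\le D(P_{C'}o,o)-D(P_Co,o).$$
The net $(D(P_Co,o))_C$ is nondecreasing and bounded. Hence $(P_Co)_C$ is Cauchy, and its limit lies in every member.

(ii): The function $\varlimsup D(\cdot,y_n)=\varphi(\varlimsup d(\cdot,y_n))$, with $\varphi(\pi/2)=+\infty$ in case (S), is lower semicontinuous, somewhere finite, and inherits (2.1). It therefore has a unique minimizer $x$. If a closed convex set $C$ contains $y_n$ for large $n$, then $d(y_n,P_Cx)\le d(y_n,x)$ for such $n$ by (2.2), so $P_Cx=x$. The last assertion is clear. □

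### 2.3 Resolvents of bifunctions

We use the resolvent of [15, 16], but establish its existence without the convex hull finite property.

**Lemma 2.4** *Let $F$ satisfy Condition 1.1, let $x\in X$, and let $\gamma>0$ satisfy $\gamma\theta\le1/4$. Then:*

(i) *$S_F=\{s\in K\mid(\forall y\in K)\ F(y,s)\le0\}$, and this set is closed and convex.*

(ii) *There is a unique $z\in K$, denoted by $J_{\gamma F}x$, such that*
$$(\forall y\in K)\quad\gamma F(z,y)+D(x,y)-D(x,z)\ge0.\tag{2.3}$$

(iii) *$D(s,z)+D(z,x)\le D(s,x)$ for all $s\in S_F$.*

(iv) *$\gamma F(z,y)\ge-\varphi'(d(x,z))\,d(z,y)$ for all $y\in K$.*

*Proof.* (i): The inclusion $\subset$ follows from Condition 1.1(i) or (iv). For the converse we use Minty's argument, as in [3]. Suppose that $F(\cdot,s)\le0$ on $K$, take $y\in K$, and set $y_t=(1-t)s\oplus ty$. Then
$$0=F(y_t,y_t)\le(1-t)F(y_t,s)+tF(y_t,y)\le tF(y_t,y),$$
so $F(s,y)\ge0$ by Condition 1.1(iii). Closedness and convexity follow from Condition 1.1(ii).

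(ii): Set $G(u,v)=\gamma F(u,v)+D(x,v)-D(x,u)$. Consider the closed convex sets $C_{y,\varepsilon}=\{v\in K\mid G(y,v)\le\varepsilon\}$, where $y\in K$ and $\varepsilon>0$. By lower semicontinuity, $F(y,\cdot)\ge-1$ within some distance $r>0$ of $y$. Convexity then gives $F(y,v)\ge-1-d(y,v)/r$ on $K$. Since $D\ge d^2/2$, each $C_{y,\varepsilon}$ is $D$-bounded.

Suppose that $\bigcap_{j=1}^mC_{y_j,\varepsilon}=\varnothing$. Then the convex set
$$\{\xi\in\mathbb R^m\mid(\exists v\in K)(\forall j)\ G(y_j,v)\le\xi_j\}$$
misses $]-\infty,\varepsilon[^m$. Separation yields weights $\omega_j\ge0$ with sum 1 such that $h=\sum_j\omega_jG(y_j,\cdot)\ge\varepsilon$ on $K$. As $h-D(x,\cdot)$ is convex, Lemma 2.2(ii) gives
$$h(y_j)+h(y_k)\ge2\varepsilon+d(y_j,y_k)^2/4.$$
Multiply by $\omega_j\omega_k$ and sum. With $V=\sum_{j,k}\omega_j\omega_kd(y_j,y_k)^2$, we obtain
$$2\varepsilon+V/4\le\sum_{j,k}\omega_j\omega_k\big(G(y_j,y_k)+G(y_k,y_j)\big)\le\gamma\theta V\le V/4,$$
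which is impossible.

Lemma 2.3(i) now provides $z\in K$ with $G(\cdot,z)\le0$. The argument in (i), applied to $G$, gives (2.3).

If $z$ and $z'$ both satisfy (2.3), testing at their midpoint gives $G(z,z')\ge d(z,z')^2/4$, and likewise for $G(z',z)$. The sum of these two values is at most $d(z,z')^2/4$, so $z=z'$.

(iii): The closed convex set $C=\{y\in K\mid F(z,y)\le0\}$ contains $z$ and $S_F$. By (2.3), $z=P_Cx$, and (2.2) applies.

(iv): Testing (2.3) at $(1-t)z\oplus ty$ gives, for small $t>0$,
$$0\le\gamma tF(z,y)+\varphi\big(d(x,z)+t\,d(z,y)\big)-\varphi(d(x,z)).$$
Divide by $t$ and let $t\downarrow0$. □

**Lemma 2.5** *Let $F$ satisfy Condition 1.1 and let $(y_n)$ be $D$-bounded, with asymptotic center $x$. Let $z_n=J_{\gamma_nF}y_n$, where $\gamma_n>0$ and $\gamma_n\theta\le1/4$. Suppose that $d(y_n,z_n)\to0$ and $d(y_n,z_n)/\gamma_n\to0$. If $F$ is monotone, or if $y_n\to x$, then $x\in S_F$.*

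*Proof.* Fix $y\in K$. By Lemma 2.4(iv), $\varliminf F(z_n,y)\ge0$.

If $F$ is monotone and $\varepsilon>0$, then $z_n$ eventually lies in $\{v\in K\mid F(y,v)\le\varepsilon\}$. So does $x$, by Lemma 2.3(ii), and Lemma 2.4(i) gives $x\in S_F$.

Otherwise $z_n\to x$, so $x\in K$, and $F(x,y)\ge0$ by upper semicontinuity. □

### 2.4 Convergence of a minorant algorithm

Let $C\subset X$ be closed and convex, possibly empty. Fix a set $N\subset\mathbb N$ with $0\in N$, which indexes the iterates to be stored. The choice $N=\{0\}$ is allowed.

**Algorithm 2.6** Set $x_0=a$ and $c_0=0$. For $n=0,1,\dots$:

Step 1. Take $w_n\in X$ and a real number $g_n\ge D(x_n,w_n)$ such that $D(s,w_n)+g_n\le D(s,x_n)$ for all $s\in C$.

Step 2. Let $k_n$ maximize $D(w_n,x_k)+c_k$ over $k\in N\cap[0,n]$, and set
$$\Phi_n=\max\{D(\cdot,x_{k_n})+c_{k_n},\ D(\cdot,w_n)+c_n+g_n\}.$$

Step 3. Take $\Psi_n=\Phi_n$ or, more generally, any $\Psi_n\in\mathcal Q$ such that $\Psi_n\ge\Phi_n$ on $X$ and $\Psi_n\le D(\cdot,a)$ on $C$.

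Step 4. Let $x_{n+1}$ be the minimizer of $\Psi_n$ and set $c_{n+1}=\Psi_n(x_{n+1})$.

**Theorem 2.7** *The choice $\Psi_n=\Phi_n$ always meets the requirements of Step 3. For every orbit, $(c_n)$ is nondecreasing, with limit $c_\infty\le+\infty$, and*
$$(\forall n\in\mathbb N)(\forall s\in C)\quad D(s,x_n)+c_n\le D(s,a).\tag{2.4}$$
*If $c_\infty<+\infty$, which is the case when $C\ne\varnothing$, then:*

(i) *$\sum g_n<+\infty$ and $\sum d(x_n,x_{n+1})^2<+\infty$.*

(ii) *$\varlimsup_nD(x_n,x_k)\le c_\infty-c_k$ for every $k\in N$. Hence $(x_n)$ is $D$-bounded, and it converges if $N$ is infinite.*

(iii) *If the asymptotic center of some subsequence of $(x_n)$ lies in $C$, then $c_\infty=D(P_Ca,a)$ and $x_n\to P_Ca$.*

*Proof.* Inequality (2.4) is trivial for $n=0$. If it holds up to $n$, then $\Phi_n\le D(\cdot,a)$ on $C$ by Step 1, and $\Phi_n\in\mathcal Q$ by Lemma 2.2(i). For any permitted $\Psi_n$ and $s\in C$, Lemma 2.2(iii) gives
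$$D(s,x_{n+1})+c_{n+1}\le\Psi_n(s)\le D(s,a),$$
which completes the induction. Next, $c_{n+1}\ge\Phi_n(x_{n+1})$ means that
$$c_{n+1}\ge c_n+g_n+D(x_{n+1},w_n)\quad\text{and}\quad c_{n+1}\ge c_{k_n}+D(x_{n+1},x_{k_n}).\tag{2.5}$$
In particular, $(c_n)$ is nondecreasing.

(i): Sum the first inequality in (2.5), and use $d(x_n,x_{n+1})^2\le4g_n+4D(x_{n+1},w_n)$.

(ii): Set $\rho=\varphi^{-1}(c_\infty)$ and $\varepsilon_n=d(x_{n+1},w_n)$. By (2.5), $\varepsilon_n\to0$ and $d(x_{n+1},x_{k_n})\le\rho$. Fix $k\in N$. For large $n$, the choice of $k_n$, the convexity of $\varphi$, and (2.5) give
$$D(w_n,x_k)+c_k\le D(w_n,x_{k_n})+c_{k_n}\le c_{n+1}+\varphi(\rho+\varepsilon_n)-\varphi(\rho).$$
Since $d(x_n,w_n)\to0$, the asserted inequality follows. The case $k=0$ gives $D$-boundedness. If $N$ is infinite, $c_\infty-c_k$ can be made arbitrarily small, so $(x_n)$ is Cauchy.

(iii): By (ii) with $k=0$ and Lemma 2.3(ii), this center $x$ satisfies $D(x,a)\le c_\infty$. By (2.4), $c_\infty\le D(P_Ca,a)\le D(x,a)$. Hence equality holds, and (2.4) with $s=P_Ca$ gives $x_n\to P_Ca$. □

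**Remark 2.8** For $\Psi_n=\Phi_n$ the update is explicit. Set $\ell=d(x_{k_n},w_n)$ and $b=c_n+g_n-c_{k_n}\ge0$. If $\varphi(\ell)\le b$, then $x_{n+1}=w_n$ and $c_{n+1}=c_n+g_n$. Otherwise, $x_{n+1}$ lies on the geodesic from $x_{k_n}$ to $w_n$, at distance
$$r=\frac\ell2+\frac b\ell\quad\text{in case (H)},\qquad r=\arctan\frac{e^b-\cos\ell}{\sin\ell}\quad\text{in case (S)}$$
from $x_{k_n}$, and $c_{n+1}=c_{k_n}+\varphi(r)$. Indeed, $\varphi(r)=\varphi(\ell-r)+b$, and every $y\in X$ satisfies $d(y,x_{k_n})\ge r$ or $d(y,w_n)\ge\ell-r$.

## 3 Block-iterative algorithms

The following construction adapts [7, Procedure 3.1].

**Procedure 3.1** Fix $\delta\in\,]0,1[$. Given $x_n$:

① Choose a nonempty finite set $I_n\subset I$.

② For $i\in I_n$, choose $\gamma_{i,n}>0$ with $\gamma_{i,n}\theta_i\le1/4$, and set $z_{i,n}=J_{\gamma_{i,n}F_i}x_n$. Let $R_n=\max_{i\in I_n}d(x_n,z_{i,n})$.

③ Choose weights $\omega_{i,n}\ge0$, $i\in I_n$, with sum 1, such that $\omega_{j,n}\ge\delta$ for some $j$ with $d(x_n,z_{j,n})=R_n$.

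④ Choose $\lambda_n\in[\delta,1]$. If $X$ is a Hilbert space, any $\lambda_n\ge\delta$ is permitted such that
$$\lambda_n\|v_n\|^2\le\sum_{i\in I_n}\omega_{i,n}\|z_{i,n}-x_n\|^2,\quad\text{where}\quad v_n=\sum_{i\in I_n}\omega_{i,n}(z_{i,n}-x_n).$$

⑤ Let $w_n$ be the minimizer of
$$\Theta_n=(1-\lambda_n)D(\cdot,x_n)+\lambda_n\sum_{i\in I_n}\omega_{i,n}D(\cdot,z_{i,n}),$$
and set $q_n=\Theta_n(x_n)$. In a Hilbert space, $w_n=x_n+\lambda_nv_n$.

**Lemma 3.2** *We have*
$$q_n\ge\delta^2R_n^2/2,\qquad q_n\ge D(x_n,w_n),\qquad(\forall s\in S)\ \ D(s,w_n)+q_n\le D(s,x_n).\tag{3.1}$$
*If $X$ is a Hilbert space, $\rho\in[1,2[$, and $s\in S$, then*
$$D\big(s,x_n+\rho(w_n-x_n)\big)+\rho(2-\rho)q_n\le D(s,x_n).\tag{3.2}$$

*Proof.* The first inequality follows from ③ and ④.

Suppose that $\lambda_n\le1$. Then $\Theta_n\in\mathcal Q$, so $D(\cdot,w_n)\le\Theta_n$ by Lemma 2.2(iii). Evaluating at $x_n$ gives the second inequality. Evaluating at $s\in S$ gives the third, since $\Theta_n(s)\le D(s,x_n)-q_n$ by Lemma 2.4(iii).

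In a Hilbert space, ④ gives $D(x_n,w_n)=\lambda_n^2\|v_n\|^2/2\le q_n$, and Lemma 2.4(iii) gives $\lambda_n\langle s-x_n\mid v_n\rangle\ge2q_n$. Expanding the square yields (3.2), and $\rho=1$ completes (3.1). □

Thus every $g_n\in[D(x_n,w_n),q_n]$ can be used in Step 1 of Algorithm 2.6 with $C=S$.

**Condition 3.3** Every $F_i$ is monotone. There are integers $M_i\ge1$, numbers $\eta_i>0$, and a nonincreasing sequence $(\gamma_n)$ in $]0,+\infty[$ such that, for all $i\in I$ and $n\in\mathbb N$,
$$i\in I_n\cup\dots\cup I_{n+M_i-1},\qquad\text{and}\qquad\gamma_{i,n}\ge\eta_i\gamma_n\ \text{ if } i\in I_n.$$

**Theorem 3.4** *Let $X$ be of type (H) or (S), let each $F_i$ satisfy Condition 1.1, and let $w_n$ and $q_n$ be obtained from $x_n$ by Procedure 3.1.*

(i) *Suppose that $S\ne\varnothing$ and that Condition 3.3 holds with $\gamma_n\equiv1$. Let $x_0\in X$ and $x_{n+1}=w_n$. In a Hilbert space one may instead take $x_{n+1}=x_n+(2-\varepsilon)(w_n-x_n)$, with a fixed $\varepsilon\in\,]0,1]$. Then $(x_n)$ $\Delta$-converges to a point of $S$.*

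(ii) *Let $(x_n,c_n)$ be an orbit of Algorithm 2.6 with $C=S$ and $g_n\in[D(x_n,w_n),q_n]$. Suppose that*
$$\big[\,p=2\ \text{ and }\ g_n\ge\delta q_n\text{ for all }n\,\big]\qquad\text{or}\qquad\big[\,p=4\ \text{ and }\ S\neq\varnothing\,\big],\tag{3.3}$$
*and that one of the following holds:*

- (a) *Condition 3.3 is satisfied and $\sum_n\gamma_n^p=+\infty$.*
- (b) *$N$ is infinite and $\sum_{\{n\mid i\in I_n\}}\gamma_{i,n}^p=+\infty$ for every $i\in I$.*

*Then $c_n\uparrow\inf_{s\in S}D(s,a)$. If $S\ne\varnothing$, then $x_n\to P_Sa$, with*
$$D(x_n,P_Sa)\le D(a,P_Sa)-c_n.$$

*Proof.* By Lemma 2.4(i), $S$ is closed and convex. We begin with a claim used in both parts.

*Claim.* Suppose that Condition 3.3 holds, $(x_n)$ is $D$-bounded, $d(x_n,x_{n+1})\to0$, and $R_n\to0$. Let $(m_l)$ be strictly increasing and such that
$$(\forall M\ge1)\quad\lim_{l\to+\infty}\ \max_{m_l\le n<m_l+M}R_n/\gamma_n=0.\tag{3.4}$$
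Then the asymptotic center $x$ of $(x_{m_l})$ lies in $S$.

To prove this, fix $i\in I$ and choose $n_l\in[m_l,m_l+M_i[$ with $i\in I_{n_l}$. Since $d(x_{m_l},x_{n_l})\to0$, the asymptotic center of $(x_{n_l})$ is also $x$. Furthermore,
$$d(x_{n_l},z_{i,n_l})\le R_{n_l}\to0\quad\text{and}\quad\frac{d(x_{n_l},z_{i,n_l})}{\gamma_{i,n_l}}\le\frac{R_{n_l}}{\eta_i\gamma_{n_l}}\to0.$$
Lemma 2.5 gives $x\in S_{F_i}$, which proves the claim.

(i): By Lemma 3.2, $(d(s,x_n))$ is nonincreasing for each $s\in S$, with a limit $\sigma(s)$, and $\sum q_n<+\infty$. Hence $(x_n)$ is $D$-bounded, $R_n\to0$, and $d(x_n,x_{n+1})\le2d(x_n,w_n)\to0$. Every subsequence satisfies (3.4), so its asymptotic center lies in $S$.

If $x$ and $x'$ are the centers of two subsequences, then $\sigma(x)\le\sigma(x')\le\sigma(x)$. Thus $x'$ is also a center of the first subsequence, and $x=x'$ by uniqueness.

(ii): If $c_\infty=+\infty$, then $S=\varnothing$ by (2.4), and we are done. Suppose therefore that $c_\infty<+\infty$. By Theorem 2.7(iii) and (2.4), it suffices to find one subsequence whose asymptotic center lies in $S$.

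We first show that
$$\sum_nR_n^p<+\infty.\tag{3.5}$$
If $p=2$, this follows from $\delta^3R_n^2/2\le g_n$ and Theorem 2.7(i). If $p=4$, take $s\in S$. By (3.1) and (2.4), $d(s,w_n)\le d(s,x_n)\le d(s,a)$. Therefore
$$\delta^2R_n^2/2\le D(s,x_n)-D(s,w_n)\le\varphi'(d(s,a))\,d(x_n,w_n)\le\varphi'(d(s,a))\sqrt{2g_n},$$
and (3.5) follows by squaring and summing.

Suppose that (a) holds, and fix $M\ge1$. Since $(\gamma_n)$ is nonincreasing,
$$\sum_m\gamma_{m+M}^p\max_{m\le n<m+M}(R_n/\gamma_n)^p\le M\sum_nR_n^p<+\infty.$$
As $\sum_m\gamma_{m+M}^p=+\infty$, we get $\varliminf_m\max_{m\le n<m+M}R_n/\gamma_n=0$. We can thus choose $m_1<m_2<\cdots$ with
$$\max_{m_l\le n<m_l+l}R_n/\gamma_n\le1/l.$$
This sequence satisfies (3.4). The other hypotheses of the claim follow from Theorem 2.7(i)&(ii) and (3.5), so the claim provides the required subsequence.

Suppose that (b) holds. By Theorem 2.7(ii), $(x_n)$ converges to some $x$. For each $i\in I$, (3.5) and the divergence assumption provide $n_l\to+\infty$ with $i\in I_{n_l}$ and $R_{n_l}/\gamma_{i,n_l}\to0$. Since also $R_{n_l}\to0$, Lemma 2.5 gives $x\in S_{F_i}$. Hence $x\in S$. □

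**Remark 3.5** Let us check that Theorem 3.4 contains [7, Theorem 3.3]. Let $X$ be a Hilbert space, let the bifunctions be monotone, and let $S\neq\varnothing$.

The resolvent in [7] is defined by $\gamma F(z,y)+\langle z-x\mid y-z\rangle\ge0$ for all $y\in K$. This implies (2.3), so the two resolvents coincide. The point $T_nx_n$ of [7, Procedure 3.1] is a permitted $w_n$, and [7, Condition 3.2] gives Condition 3.3 with $\gamma_n\equiv1$. Part (i) thus yields the weak convergence statement.

For the strong convergence statement, set
$$H(u,v)=\{y\mid\langle y-v\mid u-v\rangle\le0\}=\{y\mid D(y,v)+D(v,u)\le D(y,u)\}$$
and take
$$N=\{0\},\qquad g_n=D(x_n,w_n),\qquad\Psi_n=D(\cdot,a)+\iota_{H(a,x_n)\cap H(x_n,w_n)}.\tag{3.6}$$
Inductively, $c_n=D(x_n,a)$, and both half-spaces contain $S$ by (2.4) and (3.1). On their intersection,
$$D(\cdot,w_n)+g_n+c_n\le D(\cdot,x_n)+c_n\le D(\cdot,a),$$
so $\Psi_n\ge\Phi_n$. The resulting $x_{n+1}$ is the projection of $a$ onto that intersection, which is Haugazeau's update [7, Algorithm 2.7].

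**Remark 3.6** Theorem 3.4(ii) has the following further consequences.

- The algorithm (3.6) itself converges under Condition 3.3 with $\sum\gamma_n^4=+\infty$. The condition $\sum\gamma_n^2=+\infty$ of Brézis and Lions [4] suffices if $\lambda_n\|v_n\|^2\ge\delta\sum_i\omega_{i,n}\|z_{i,n}-x_n\|^2$ for all $n$, as happens for singleton blocks and for full extrapolation. With $g_n=q_n$ and the update of Remark 2.8, it suffices for all blocks and relaxations in Procedure 3.1.
- In Hilbert spaces it is known that retaining cuts forces strong convergence [6, 22], at the price of projecting onto a growing intersection. In (b), the set $N$ may be arbitrarily sparse, and the update can remain a single geodesic move.
- Case (b) covers $F(x,y)=\langle Ax\mid y-x\rangle$ for any Lipschitz pseudomonotone operator $A$ on a Hilbert space, with $\theta$ its Lipschitz constant. No weak continuity is needed.
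- When $p=2$, inconsistency is equivalent to $c_n\to+\infty$. If $\beta=\sup_{y\in K}D(y,a)$ is finite, inconsistency is therefore certified after finitely many iterations by $c_n>\beta$.

## 4 Convex cuts and sharpness

We first explain why projections onto convex outer approximations had to be abandoned.

**Proposition 4.1** *There are a Hadamard space $X$, distinct points $a$ and $o$, and monotone bifunctions $F_1,\dots,F_4$ on $X^2$ satisfying Condition 1.1, such that:*

(i) *$S_{F_j}\neq\varnothing$ and $J_{\gamma F_j}a=o$ for every $j$ and every $\gamma\ge1$.*

(ii) *Every convex set containing $S_{F_1}\cup\dots\cup S_{F_4}$ contains $a$.*

*Proof.* Let $\Sigma$ be the metric tree made of a central edge of length $\pi/2$, with two edges of length $\pi/4$ attached at each end. Let $X$ be the Euclidean cone over $\Sigma$, with apex $o$. The cone over a CAT(1) space is CAT(0) [5, Theorem II.3.14], and $X$ is complete.

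Let $a$ be the point at distance 1 from $o$ on the ray through the midpoint of the central edge. Let $C_1,\dots,C_4$ be the rays through the leaves, and set $F_j(x,y)=d(y,C_j)-d(x,C_j)$. The distance to a closed convex set is convex and continuous, so Condition 1.1 holds with $\theta=0$, and $S_{F_j}=C_j$.

(i): Each $C_j$ makes an angle $\pi/2$ with the ray through $a$, so $d(a,C_j)=1$. For $y\in X$ and $r=d(a,y)$, we get
$$\gamma\, d(y,C_j)+D(a,y)\ge1-r+r^2/2\ge1/2,$$
with equality throughout at $y=o$. This is (2.3) with $z=o$.

(ii): The cone over an arc of length $\pi/2$ is a flat quadrant, which is the convex hull of its two boundary rays. A convex set containing all the $C_j$ therefore contains the rays through both ends of the central edge. It then contains the quadrant between them, and hence $a$. □

Consequently, any rule that assigns to the pair $(x,J_Fx)$ a convex set guaranteed to contain $S_F$ must assign to $(a,o)$ a set containing $a$. A method that starts at $a$ and projects $a$ onto intersections of such sets never moves, although $a$ is not a solution.

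We now show that both divergence conditions are exact.

**Proposition 4.2** *Let $p\in\{2,4\}$ and let $(\gamma_n)$ be positive and nonincreasing, with $\sum\gamma_n^p<+\infty$. There are a finite consistent system on a Euclidean space and an orbit of (3.6) that satisfy Condition 3.3 and (3.3), and such that the orbit converges to a point outside $S$. The same sequence is an orbit of Algorithm 2.6 with $N=2\mathbb N$.*

*Proof.* Take $\delta=1/2$ and $a=0$, and write points as $x=(x^1,x^2)$.

If $p=2$, let $X=K=\mathbb R^2$ and $F_j(x,y)=(x^j-1)(y^j-x^j)$ for $j\in\{1,2\}$. Block $j$ consists of $F_j$ alone.

If $p=4$, let $X=K=\mathbb C^2$, viewed as a real space, and
$$F_j^\pm(x,y)=\pm\operatorname{Re}\big(\mathrm i\,(x^j-1)\overline{(y^j-x^j)}\big).$$
Block $j$ consists of $F_j^+$ and $F_j^-$, with equal weights. Their resolvents divide $x^j-1$ by $1\pm\mathrm i\gamma$.

In both cases the bifunctions are monotone and $S=\{(1,1)\}$. Applying block $j$ with parameter $\gamma$ and relaxation $\lambda$ adds $\lambda b(\gamma)(1-x^j)$ to coordinate $j$, where
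$$b(\gamma)=\frac{\gamma^{p/2}}{1+\gamma^{p/2}}.$$

Use block 1 at even iterations and block 2 at odd ones. At iterations 0 and 1, take the parameter and the relaxation equal to 1. This gives $x_1=(1/2,0)$ and $x_2=(1/2,1/2)$.

Now let $n\ge2$ be even, and suppose that $x_n=(\xi,\xi)$ with $\xi\in[1/2,1[$. Use the parameter $\gamma_n$ at iterations $n$ and $n+1$, and set
$$b_n=b(\gamma_n),\qquad h=b_n(1-\xi),\qquad\lambda_n=1,\qquad\lambda_{n+1}=\frac{1+h/\xi}{1+b_n}\in[1/2,1].$$
With $\xi'=\xi+h^2/\xi$, we obtain successively
$$w_n=(\xi+h,\xi),\quad x_{n+1}=(\xi+h,\xi-h),\quad w_{n+1}=(\xi+h,\xi'),\quad x_{n+2}=(\xi',\xi').$$
Indeed, for $m\in\{n,n+1\}$, the stated $x_{m+1}$ lies on the boundaries of $H(0,x_m)$ and $H(x_m,w_m)$, and it is a nonnegative combination of their inner normals $x_m$ and $w_m-x_m$. It is therefore the projection of $0$ onto their intersection.

Since $\xi\ge1/2$, we have $1-\xi'\ge(1-\xi)(1-b_n^2)$. As $b_n<1$ and $\sum b_n^2\le\sum\gamma_n^p<+\infty$, the orbit converges to a point $(\xi_\infty,\xi_\infty)$ with $\xi_\infty<1$. Condition 3.3 holds with $M_i=2$ and $\eta_i=\min\{1,1/\gamma_0\}$. If $p=2$, then $g_n=\lambda_nq_n\ge\delta q_n$, so (3.3) holds in both cases.

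Finally, for even $k\ge2$ and $x_k=(\xi_k,\xi_k)$, the half-space $H(0,x_k)=\{y\mid\operatorname{Re}(y^1+y^2)\ge2\xi_k\}$ contains $S$ and all later iterates. Adding to $\Psi_n$ the indicators of these half-spaces, for even $k\le n$, meets the requirements of Step 3 with $N=2\mathbb N$ and leaves the orbit unchanged. □
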